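# Extremality of the universal overlap distributions at fixed bond dimension in a random product basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christopoulos, Chan and De Luca predicted that the overlaps generated by a chaotic one-dimensional circuit of logarithmic depth follow a one-parameter deformation of the Porter–Thomas distribution. We prove that, in a Haar-random product basis, this family is also the best that any state of a given bond dimension can achieve. Consider $L\to\infty$ qudits of fixed dimension $q$, with bond dimension $\chi$ at least of order $L$. The overlap distribution of every open-chain matrix product state is asymptotically at least as broad, in the convex order, as Porter–Thomas times a log-normal of parameter $x=\kappa_qL/\chi$. We construct states that attain this bound. The constant $\kappa_q$ is given by a variational formula, and we locate it within a factor $q/(q-1)$. The predicted periodic distribution plays the same role for states that can be cut open by acting on $\sqrt L$ consecutive sites, a class that includes all outputs of logarithmic-depth brick-wall circuits on a ring. In both classes, $\chi=o(L)$ forces the normalised overlaps to vanish in probability, and Porter–Thomas statistics require $\chi/L\to\infty$.

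## I. Introduction

The overlaps of a Haar-random state with a fixed basis follow the Porter–Thomas (PT) distribution. How cheaply this behaviour can be reproduced is a basic question for random circuit sampling and for the construction of state designs. In one dimension, Ref. [1] argued that chaotic circuits approach PT through a universal family of distributions, labelled by the ratio $x=L/L_{\rm Th}$ of the system size to a Thouless length. This length is set by the exponential of an entanglement entropy.

In this paper, we ask whether a carefully designed state can do better than a generic one of the same Schmidt rank. It might have a much larger Thouless length, or follow a narrower distribution outside the family. For a unit vector $\Psi$ on $L$ sites of dimension $q\ge2$, we set

$$
w_\Psi=q^L|\langle\phi|\Psi\rangle|^2,\qquad \phi=\phi_1\otimes\cdots\otimes\phi_L, \tag{1}
$$

where the $\phi_i$ are independent Haar-random unit vectors. Thus $\mathbb E\,w_\Psi=1$. For a brick-wall circuit with independent Haar gates, the basis can be absorbed in the last gates, and (1) is the overlap studied in Ref. [1]. The prediction there is $w=w_0g_x$, where $w_0$ has the PT density $e^{-w}$ and $g_x$ is independent of $w_0$. For open and periodic boundary conditions (obc, pbc), in law,

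$$
g_x^{\rm obc}=e^{\sqrt x\,u-x/2},\qquad 
g_x^{\rm pbc}=\lim_{d\to\infty}\frac1d\operatorname{tr}e^{\sqrt x\,H+x\Lambda}. \tag{2}
$$

Here $u$ is a standard normal variable, $H$ is a $d\times d$ GUE matrix with $\mathbb E|H_{ab}|^2=1$, and $\Lambda=-\operatorname{diag}(\frac12,\frac32,\dots,d-\frac12)$.

Earlier bounds concern particular ensembles or the second moment. For Haar gates on a ring, the depth at which $\mathbb Ew^2$ becomes bounded is known sharply [2]. With Haar gates, $w$ vanishes in probability at depth $o(\log L)$ [3], while brick-wall circuits reach PT in total variation at polynomial, and even linear, depth [4, 5]. For arbitrary gates, the second moment in a random product basis gives a logarithmic lower bound on the depth of designs [6]. Closest to our setting, Haar-random matrix product states (MPS) reproduce the moments of $w_0g_x^{\rm obc}$ with $x=\frac{q-1}{q}L/\chi$ [7, 8], and Gaussian MPS work as random test vectors precisely when $\chi\gtrsim L$ [9]. These results do not constrain the distribution for an arbitrary state, because a large moment may come entirely from rare outcomes.

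To state our result, we call a *chain* of length $n$ and rank $\chi$ a vector

$$\psi\in\mathcal H_{\rm l}\otimes(\mathbb C^q)^{\otimes n}\otimes\mathcal H_{\rm r}$$

whose Schmidt rank is at most $\chi$ across each cut $({\rm l},1,\dots,j\,|\,j+1,\dots,n,{\rm r})$, $0\le j\le n$. The two ends have arbitrary finite dimension. Contracting sites with vectors, absorbing the outermost sites in an end, or applying a linear map to an end gives another chain of rank $\chi$. We write $\rho_\psi$ for the marginal on $\mathcal H_{\rm l}$, and

$$
\psi(\phi)=q^{n/2}\langle\phi|\psi\rangle\in\mathcal H_{\rm l}\otimes\mathcal H_{\rm r},\qquad
\sigma_\psi(\phi)=\operatorname{tr}_{\rm r}|\psi(\phi)\rangle\langle\psi(\phi)|, \tag{3}
$$

so that $\mathbb E\,\sigma_\psi(\phi)=\rho_\psi$. The mean purity $\mathcal P(\psi)=\mathbb E\operatorname{tr}\sigma_\psi(\phi)^2$ defines

$$
b_n=\inf\chi\,\mathcal P(\psi),\qquad \kappa_q=\liminf_{n\to\infty}\frac{b_n}{n}, \tag{4}
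$$

where the infimum runs over all $\chi$ and all unit chains of length $n$ and rank $\chi$.

We consider two classes of states on $L$ sites.

- $\mathcal M_{\rm obc}(L,\chi)$ contains the unit vectors of Schmidt rank at most $\chi$ across every bond. These are all the open-chain MPS of bond dimension $\chi$.
- $\mathcal M_{\rm pbc}(L,\chi)$ contains the states obtained from a unit chain of length $L-\lfloor\sqrt L\rfloor$ and rank $\chi$ by embedding $\mathcal H_{\rm l}\otimes\mathcal H_{\rm r}$ isometrically in the remaining $\lfloor\sqrt L\rfloor$ sites.

A brick-wall circuit with $2t$ layers of arbitrary gates takes a product state into the corresponding class with $\chi=q^{2t}$, provided $4t\le\lfloor\sqrt L\rfloor$ on the ring (Appendix A).

**Theorem 1.** *For every $q\ge2$,*

$$
\frac{(q-1)^2}{q(q+1)}\le\kappa_q\le\frac{q-1}{q+1}. \tag{5}
$$

*Fix $q$ and ${\rm bc}\in\{{\rm obc},{\rm pbc}\}$, and let $L\to\infty$ with $\kappa_qL/\chi\to x\in[0,\infty)$.*

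*(a) For every continuous convex $f:[0,\infty)\to\mathbb R$,*

$$
\liminf_{L\to\infty}\ \inf_{\Psi\in\mathcal M_{\rm bc}(L,\chi)}\mathbb E f(w_\Psi)\ \ge\ \mathbb E f(w_0\,g_x^{\rm bc}). \tag{6}
$$

*(b) There are states $\Psi_L\in\mathcal M_{\rm bc}(L,\chi)$ for which $w_{\Psi_L}$ converges in law to $w_0\,g_x^{\rm bc}$.*

The distributions of Ref. [1] are therefore the least elements, in the convex order, among all limit laws of mean one in these classes. For open chains, for instance, every state asymptotically obeys

$$\mathbb Ew^k\ge k!\,e^{xk(k-1)/2},\qquad \mathbb E[w\ln w]\ge1-\gamma_{\rm E}+x/2,$$

with $\gamma_{\rm E}$ Euler's constant. The largest possible Thouless length is $\chi/\kappa_q$. For qubits it lies between $3\chi$ and $6\chi$, whereas Haar-random MPS give $2\chi$. Since (6) is uniform over states, it also holds for every ensemble of states.

**Corollary 2.** *Let $\Psi_L\in\mathcal M_{\rm bc}(L,\chi)$, with $q$ fixed. If $\chi/L\to0$, then $w_{\Psi_L}\to0$ in probability. If $w_{\Psi_L}\to w_0$ in law, then $\chi/L\to\infty$.*

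In a random product basis, no choice of gates thus gives even weak anticoncentration with fewer than $\log_qL-O(1)$ brick-wall layers.

The proof starts from a minimal-cut estimate of the kind familiar for random tensor networks [10]. We read it as a bound on the speed of purification, a viewpoint developed for random dynamics in Refs. [11, 12]. The main new step, Proposition 3, converts it into a lower bound on the *small* fluctuations of a marginal probability, with no loss in the constant. That step uses a positivity property of holomorphic functions, related in spirit to Ref. [13]. Lindeberg's replacement method then produces $g_x$, and a decomposition theorem of Klartag [14] produces $w_0$.

## II. Purity and the lower bound

Write $[j]=\{1,\dots,j\}$. For $A\subset[n]$, let $Z(A)$ be the purity of the marginal of a chain $\psi$ on $\mathcal H_{\rm l}$ and the sites in $A$. With $\mathsf F$ the swap, $\mathbb E(|\phi_i\rangle\langle\phi_i|)^{\otimes2}=(1+\mathsf F)/(q(q+1))$, and hence

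$$
\mathcal P(\psi)=\Big(\frac q{q+1}\Big)^n\sum_{A\subset[n]}Z(A). \tag{7}
$$

Adding one site to a region lowers its purity by at most a factor $q$. The same holds for removing a site, as one sees by passing to the complement. Thus

$$
Z(A)\ge q^{-|A\triangle A'|}Z(A'). \tag{8}
$$

For a unit chain, $Z([j])\ge1/\chi$. A domain wall at $j$ is described by the probability distribution $P_j(A)=(\frac q{q+1})^nq^{-|A\triangle[j]|}$. Equations (7) and (8) give

$$
\chi\mathcal P(\psi)\ge\sum_A\max_jP_j(A)=\sum_{j=0}^nP_j\big(j\text{ is the smallest minimiser of }i\mapsto|A\triangle[i]|\big).
$$

Under $P_j$, the function $i\mapsto|A\triangle[i]|$, read outwards from $j$, performs two independent $\pm1$ walks with upward probability $q/(q+1)$. The right walk never goes below its starting value with probability at least $1-1/q$. The left walk stays strictly above it with probability at least $\frac q{q+1}(1-1/q)$. The product of these two numbers is the lower bound in (5).

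To go beyond the second moment, we use the convex function

$$
h_\delta(z)=\begin{cases}z^2,&|z|\le\delta,\\ 2\delta|z|-\delta^2,&|z|>\delta.\end{cases} \tag{9}
$$

For small $\delta$, it gives little weight to rare large values.

**Proposition 3.** *Let $0<\kappa<\kappa_q$. There is $\eta\in(0,1/20]$ such that the following holds for all large $\chi$, with $n=\lfloor\chi^\eta\rfloor$ and $\delta=\chi^{-1/20}$. Every unit chain of length $n$ and rank $\chi$ satisfies*

$$
\mathbb E\,h_\delta\big(\|\psi(\phi)\|^2-1\big)\ge\frac{\kappa n\operatorname{tr}\rho_\psi^2-1}{\chi}. \tag{10}
$$

The proof is in Appendices B and C. We compare each such stretch of $n$ sites with a step of Brownian motion on $GL_d(\mathbb C)$, the continuum version of the Ginibre product of Ref. [1]:

$$
{\rm d}B_x=\tfrac1{\sqrt2}\,{\rm d}\mathcal Z_x\,B_x-\tfrac d4B_x\,{\rm d}x,\qquad B_0=1. \tag{11}
$$

The entries of $\mathcal Z_x$ are independent complex Brownian motions of variance $x$. Let $g_x^{(d)}=d^{-1}\operatorname{tr}B_x^\dagger B_x$. Appendices D and E prove the following two auxiliary facts.

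**Lemma 4.** *(i) For every density matrix $\rho$ on $\mathbb C^d$, $T_x=\operatorname{tr}B_x\rho B_x^\dagger$ is a martingale of mean one, and*

$$
\mathbb ET_x^2=\cosh x+\operatorname{tr}\rho^2\sinh x,\qquad \mathbb E\sqrt{T_x}\le2e^{-x/8}. \tag{12}
$$

*For $x\le1$, $\mathbb E|T_x-1|^3\le Cx^{3/2}$ with an absolute constant $C$.*

*(ii) The variable $g_x^{(1)}$ has the law of $g_x^{\rm obc}$. The variables $g_x^{(d)}$ decrease with $d$ in the convex order. They converge in law to $g_x^{\rm pbc}$, which has mean one and second moment $\cosh x$.*

**Lemma 5.** *For every unit vector $\Psi$ on $m$ sites and every convex 1-Lipschitz $F$, one has $\mathbb EF(w_\Psi)\ge\mathbb EF(w_0)-Cm^{-1/6}$, with an absolute constant $C$.*

Lemma 4(i) implies $\mathbb E(T_x-T_{x'})^2\le|e^x-e^{x'}|$. Expectations of Lipschitz functions of $g_x^{(d)}$ are therefore continuous in $x$, uniformly in $d$.

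*Proof of Theorem 1(a).* Call $f$ a *test function* if it is convex and $C^3$ on $[0,\infty)$, with $z^if^{(i)}(z)$ bounded for $0\le i\le3$. Let $W\ge0$ have mean one. Uniformly in $y>0$ and $\delta\le1/2$,

$$
\mathbb Ef(yW)=f(y)+\tfrac12y^2f''(y)\operatorname{Var}W+O(\mathbb E|W-1|^3), \tag{13}
$$

$$
\mathbb Ef(yW)\ge f(y)+\tfrac12\big(y^2f''(y)-C_f\delta\big)_+\,\mathbb Eh_\delta(W-1). \tag{14}
$$

Indeed, the third derivative of $z\mapsto f(yz)$ is bounded on $[\frac12,\frac32]$, uniformly in $y$. Outside this interval, the remainder of the second-order Taylor expansion at $z=1$ is $O(1+|z-1|^2)=O(|z-1|^3)$. This gives (13). For (14), the second derivative is at least $y^2f''(y)-C_f\delta$ when $|z-1|\le\delta$, and is nonnegative elsewhere. It suffices to integrate twice.

For a positive semidefinite matrix $\rho$, define $u_z(\rho)=\mathbb Ef(\operatorname{tr}B_z\rho B_z^\dagger)$. This function is convex and unitarily invariant, and $\mathbb E\,u_\theta(B_z\rho B_z^\dagger)=u_{z+\theta}(\rho)$. By (13) and Lemma 4(i),

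$$
u_\theta(\rho)=f(\operatorname{tr}\rho)+\tfrac\theta2f''(\operatorname{tr}\rho)\operatorname{tr}\rho^2+O(\theta^{3/2}), \tag{15}
$$

uniformly in $d$ and $\rho$. Fix $0<\kappa<\kappa_q$, take $n$ from Proposition 3, and put $\theta=\kappa n/\chi$. Equations (10), (14) and (15) show that every chain of length $n$ and rank $\chi$, of any norm, satisfies

$$
\mathbb Ef(\|\psi(\phi)\|^2)\ge u_\theta(\rho_\psi)-o(\theta). \tag{16}
$$

The error is $O(\delta\theta+1/\chi+\theta^{3/2})$, uniformly in the chain.

Now let $L/\chi\to\xi<\infty$ and $m=\lfloor\sqrt L\rfloor$. Every $\Psi\in\mathcal M_{\rm bc}(L,\chi)$ comes from a chain of length $L-m$ with $\mathcal H_{\rm l}=\mathbb C^d$. For obc, we take $d=1$ and let $\mathcal H_{\rm r}$ consist of the last $m$ sites. Set $N=\lfloor(L-m)/n\rfloor$, so that $N\theta\to\kappa\xi$. Let $\psi_j$ be the chain obtained by contracting the first $jn$ sites as in (3), and let $\rho_j$ be its left marginal.

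We let an independent $B_z$ act on the left end. Conditionally on $B_z$ and $\psi_j$, we apply (16) to the next $n$ sites of the chain $B_z\psi_j$. This gives

$$
\mathbb E\,u_z(\rho_{j+1})=\mathbb Ef(\|B_z\psi_{j+1}\|^2)\ge\mathbb E\,u_{z+\theta}(\rho_j)-o(\theta). \tag{17}
$$

Iterating $N$ times, and then using convexity and unitary invariance, we obtain

$$
\mathbb Ef(\operatorname{tr}\rho_N)\ge u_{N\theta}(\rho_0)-o(1)\ge u_{N\theta}(1/d)-o(1)\ge\mathbb Ef(g^{\rm bc}_{N\theta})-o(1). \tag{18}
$$

The last step is Lemma 4(ii).

Let $F$ be smooth and convex, with compact support in $[0,\infty)$. Then $f(y)=\mathbb EF(w_0y)$ is a Lipschitz test function. Conditionally on the first $Nn$ vectors $\phi_i$, we have $w_\Psi=yw'$. Here $y=\operatorname{tr}\rho_N$, and $w'$ is the overlap of a unit vector on the remaining sites, of which there are at least $m$. Since $\mathbb Ey=1$, Lemma 5 gives $\mathbb EF(w_\Psi)\ge\mathbb Ef(y)-o(1)$. Such functions $F$ approximate $(s-w)_+$ uniformly, so (18) yields

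$$
\liminf_{L\to\infty}\inf_\Psi\mathbb E(s-w_\Psi)_+\ge\mathbb E(s-w_0g^{\rm bc}_{\kappa\xi})_+\qquad(s>0). \tag{19}
$$

Section III deduces from (19) that $\kappa_q$ is finite. We may then let $\kappa\uparrow\kappa_q$. Both variables in (19) have mean one, so the same inequality holds for $(w-s)_+$. Finally, a continuous convex function is an affine function plus a positive mixture of the functions $(s-w)_+$ with $s\le1$ and $(w-s)_+$ with $s>1$. Fatou's lemma gives (6). ∎

## III. Extremal matrix product states

We now turn any finite chain into a family of states with the universal distribution. Fix a unit chain $\psi^0$ of length $\ell$ and rank $\chi_0$, which we call the seed, and put $b=\chi_0\mathcal P(\psi^0)$. After restricting or padding its ends, we can regard $\psi^0(\phi)$ as a $\chi_0\times\chi_0$ matrix. Successive Schmidt decompositions express it as a product of $\ell$ such matrices, one for each site.

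Let $L/\chi\to\xi<\infty$. We may replace $\chi$ by $\min(\chi,L^2)$. Let $D=kq^{2\ell}\chi_0$ be the largest multiple of $q^{2\ell}\chi_0$ not exceeding $\chi$. Define the $D\times D$ matrix

$$
G(\phi)=\sqrt{\chi_0}\ \bigoplus_P\psi^0(P\phi)\otimes1_k, \tag{20}
$$

where $P$ runs over the $q^{2\ell}$ generalised Pauli operators on $\ell$ sites. Averaging over $P$ makes the marginal of the seed on these sites maximally mixed. Therefore

$$
\operatorname{tr}G(\phi)G(\phi')^\dagger=D\langle\phi|\phi'\rangle,\qquad \mathbb E\operatorname{tr}(GG^\dagger)^2=bD,\qquad \|G\|_{\rm op}^2\le\chi_0q^\ell. \tag{21}
$$

For obc, let $X_0$ be a unit row vector, $d=1$ and $m=\lceil\log_qD\rceil$. For pbc, let $X_0=D^{-1/2}1_D$, $d=D$ and $m=\lfloor\sqrt L\rfloor$. Divide the first $L-m$ sites into $N$ blocks of length $\ell$. With independent Haar unitaries $U_j\in U(D)$, set

$$
X_j=X_{j-1}U_jG(\phi^{(j)}), \tag{22}
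$$

where $\phi^{(j)}$ is the product vector on block $j$. Any leftover sites are treated as blocks of length one, built from the seed $q^{-1/2}\sum_a|a,a,a\rangle$; for this we take $k$ to be a multiple of $q$, which preserves $D/\chi\to1$. There are fewer than $\ell$ such sites. They obey the estimates below with their own value of $b$, and do not affect any limit.

The function $X_N$ is the contraction (3) of a chain of rank $D\le\chi$. We embed its ends in the last $m$ sites by an independent Haar isometry, and call the resulting vector $\tilde\Psi$. Once normalised, it belongs to $\mathcal M_{\rm bc}(L,\chi)$. For obc, note that the cuts within the last $m$ sites have rank at most $q^{m-1}<D$.

We first find the overlap distribution. For a fixed matrix $X$ with $\|X\|_2=1$, let $W=\|XUG(\phi)\|_2^2$ and $\rho=XX^\dagger$. By (21) and the second moments of the Haar measure,

$$
\mathbb EW=1,\qquad \operatorname{Var}W=\frac{D(b-1)}{D^2-1}\Big(\operatorname{tr}\rho^2-\frac1D\Big),\qquad \mathbb E|W-1|^3=O(D^{-3/2}).
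$$

The last estimate follows from concentration on the sphere when $X$ has rank one, and from Minkowski's inequality in general. Put $\theta=(b-1)/D$. By (13) and (15), Eq. (16) now holds for one block as an equality up to $O(D^{-3/2})$, and so does (17). Since $N=O(D)$,

$$\mathbb Ef(\|X_N\|_2^2)=\mathbb Ef(g^{(d)}_{N\theta})+o(1)$$

for every test function. Hence $\|X_N\|_2^2$ converges in law to $g^{\rm bc}_{x'}$, with $x'=(b-1)\xi/\ell$. The last $m$ sites multiply it by an independent factor $q^m\,{\rm Beta}(1,q^m-1)$, which converges to $w_0$.

It remains to check the normalisation. Let $R_j=\mathbb E_\phi X_j^\dagger X_j$, so that $\|\tilde\Psi\|^2=\operatorname{tr}R_N$ has mean one. For $R\ge0$,

$$
\mathbb E(U^\dagger RU)^{\otimes2}=\alpha\,1+\alpha'\,\mathsf F,\qquad 0\le\alpha\le\frac{(\operatorname{tr}R)^2}{D^2},\qquad0\le\alpha'\le\frac{\operatorname{tr}R^2}{D^2}.
$$

Set $a_j=\mathbb E(\operatorname{tr}R_j)^2$ and $c_j=\mathbb E\operatorname{tr}R_j^2$. From (21), Jensen's inequality and $\mathbb E|\langle\phi|\phi'\rangle|^2\le1/2$, we obtain

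$$
a_{j+1}\le a_j+\frac CDc_j,\qquad c_{j+1}\le\frac CDa_j+\frac12c_j,\qquad C=\max(b,2). \tag{23}
$$

Thus $a_j+2Cc_j/D$ grows by at most a factor $1+2C^2/D^2$ per block. As $a_0=1$ and $c_0\le1$, we have $a_N\to1$, so $\|\tilde\Psi\|\to1$ in probability. The overlap of the normalised state, averaged over the construction, therefore converges in law to $w_0g^{\rm bc}_{x'}$.

*Proof of the upper bound in (5) and of Theorem 1(b).* Apply (19) to these states, with obc and $\xi=1$. It shows that $w_0g_{x'}$ dominates $w_0g_\kappa$ in the convex order for every $0<\kappa<\kappa_q$. Comparing second moments gives $\kappa_q\le(b-1)/\ell$ for every seed. Together with (4), this proves

$$
\kappa_q=\inf_{\ell\ge1}\frac{b_\ell-1}{\ell}. \tag{24}
$$

For the seed $q^{-1/2}\sum_a|a,a,a\rangle$, Eq. (7) gives $b=2q/(q+1)$. This proves the upper bound in (5).

Now choose seeds approaching the infimum (24), and let the seed change sufficiently slowly with $L$. We obtain random states whose averaged overlap law converges to that of $w_0g_x^{\rm bc}$. For fixed $s$, consider the function of the random state

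$$\mathbb E_\phi(s-w_\Psi)_+-\mathbb E(s-w_0g_x^{\rm bc})_+.$$

By part (a), it is at least $-o(1)$ for every realisation. Its mean tends to zero, so it tends to zero in $L^1$. We can therefore select realisations $\Psi_L$ for which it tends to zero at every rational $s$. This implies convergence in law. ∎

*Proof of Corollary 2.* The classes increase with $\chi$. If $\chi=o(L)$, we can apply (6) with any $x>0$ and $f(w)=-\sqrt w$. Equation (12) gives $\limsup\mathbb E\sqrt{w_{\Psi_L}}\le2e^{-x/8}$, and $x$ is arbitrary.

Suppose next that $w_{\Psi_L}\to w_0$ while $\chi=O(L)$ along a subsequence. Then (6), applied to $(s-w)_+$, shows that $w_0$ dominates $w_0g_x^{\rm bc}$ in the convex order for some $x>0$. This is impossible, since $\mathbb E(g_x^{\rm bc})^2>1$. ∎

## IV. Generalisation and discussion

Since $\mathbb E|w_\Psi-w_{\Psi'}|\le2\|\Psi-\Psi'\|$, the bound (6) extends to states within distance $o(1)$ of $\mathcal M_{\rm bc}(L,\chi)$.

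The same estimate shows that the Schmidt rank cannot be replaced by $e^{S_2}$, which sets $L_{\rm Th}$ for the generic dynamics of Ref. [1]. Take states with PT statistics, add $\epsilon|0\cdots0\rangle$ with the phase of the existing amplitude, and normalise. Every cut then has second Rényi entropy $S_2\le4\ln(1+1/\epsilon)$. Yet PT survives however slowly $\epsilon$ tends to zero.

The random basis is also needed. In a fixed basis, a product state can have $w\equiv1$, and special dual-unitary circuits reach PT in a time independent of $L$ [15].

We have not evaluated the infimum (24) in closed form. Our extremal states are not constructed as shallow circuits, so we do not show that the depth bound $\log_qL-O(1)$ is attained. The periodic statement concerns the class $\mathcal M_{\rm pbc}$, and its extension to all periodic MPS remains open.

## Appendix A: Models

Consider $2t$ brick-wall layers of arbitrary two-site gates acting on a product state. Each bond is crossed by at most $t$ gates. Each of them multiplies the Schmidt rank by at most $q^2$. On an open chain, the output therefore lies in $\mathcal M_{\rm obc}(L,q^{2t})$.

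On a ring, choose $m=\lfloor\sqrt L\rfloor\ge4t$ consecutive sites and a bond in their middle. Let $V$ consist of the gates across this bond and all the gates in their causal future. The circuit factorises as $VV'$, where $V$ acts within the $m$ sites and $V'$ has no gate across the chosen bond. The output of $V'$ is a chain of rank $q^{2t}$ whose ends are the two halves of the $m$ sites. The unitary $V$ is the isometry required in the definition of $\mathcal M_{\rm pbc}(L,q^{2t})$.

## Appendix B: Growth of the purity

Every chain of length $\ell$ and rank $\chi$ satisfies, for $0<s<\ell$,

$$
\mathcal P(\psi)\ge(1-e^{-s/18})\Big[\operatorname{tr}\rho_\psi^2+\frac{b_{\ell-s}}{\chi}(\operatorname{tr}\rho_\psi)^2\Big]. \tag{B1}
$$

To see this, split the sum (7) according to $|A\cap[s]|$ and use (8).

- If $|A\cap[s]|<s/2$, use $Z(A)\ge q^{-|A|}Z(\emptyset)$. These terms contribute at least $\pi_s\operatorname{tr}\rho_\psi^2$, where $\pi_s=\Pr[{\rm Bin}(s,\frac1{q+1})<s/2]$.
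- If $|A\cap[s]|>s/2$, use $Z(A)\ge q^{-|[s]\setminus A|}Z(A\cup[s])$. These terms contribute at least $\pi_s\mathcal P(\psi')$, where $\psi'$ is the chain with the first $s$ sites absorbed in the left end.

Hoeffding's inequality gives $\pi_s\ge1-e^{-s/18}$, and (B1) follows from (4).

The next lemma shows that this growth does not rely on rare large values. From now on, $\beta=\chi^{-1/4}$.

**Lemma 6.** *Let $0<\kappa'<\kappa_q$. There is $\eta\in(0,1/20]$ such that the following holds for all large $\chi$. Let $\psi$ be a random chain of rank $\chi$ and length $n\in[\chi^\eta/2,\chi^\eta]$, independent of $\phi$, with $\mathbb E\|\psi\|^2=1$. Then*

$$\mathbb E\,h_\beta(\|\sigma_\psi(\phi)\|_2)\ge\kappa'n/\chi.$$

*Proof.* Choose $\kappa''\in(\kappa',\kappa_q)$, and then $\eta\in(0,1/20]$ with $\kappa''(1-576\,\eta\ln q)>\kappa'$. Put

$$
\ell=\lfloor\tfrac18\log_q\chi\rfloor,\qquad s=\lceil72\,\eta\ln\chi\rceil,\qquad\gamma=\chi^{-1/2+2\eta},\qquad N=\lfloor n/\ell\rfloor.
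$$

Call the expectation in the statement $\mathcal E$, and suppose that $\mathcal E<\kappa'n/\chi$.

Let $\mathcal F_j$ be generated by $\psi$ and $\phi_1,\dots,\phi_{j\ell}$. The martingale $\sigma_j=\mathbb E[\sigma_\psi(\phi)|\mathcal F_j]$ is the left marginal after $j\ell$ sites have been contracted. It has rank at most $\chi$, and $0\le\sigma_{j+1}\le q^\ell\sigma_j$. Let $\tau$ be the first $j<N$ with $\|\sigma_j\|_2>\gamma$, and let $\tau=N$ if there is none. Conditional Jensen gives $\mathcal E\ge\mathbb Eh_\beta(\|\sigma_\tau\|_2)$.

On $\{\tau<N\}$, we have $h_\beta(\|\sigma_\tau\|_2)\ge\gamma\|\sigma_\tau\|_2\ge\gamma\chi^{-1/2}\operatorname{tr}\sigma_\tau$. Optional stopping then gives, for $j<N$,

$$
\mathbb E[\operatorname{tr}\sigma_j;\tau>j]=1-\mathbb E[\operatorname{tr}\sigma_\tau;\tau\le j]\ge1-\mathcal E\chi^{1-2\eta}\ge1-\kappa'\chi^{-\eta}. \tag{B2}
$$

On $\{\tau>0\}$, we have $\|\sigma_\tau\|_2\le q^\ell\gamma\le\beta$, where $h_\beta$ is quadratic. Hence

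$$
\mathcal E\ge\sum_{j<N}\mathbb E\big[\|\sigma_{j+1}\|_2^2-\|\sigma_j\|_2^2;\tau>j\big].
$$

Apply (B1) to the next $\ell$ sites, conditionally on $\mathcal F_j$. On $\{\tau>j\}$, one has $e^{-s/18}\|\sigma_j\|_2^2\le\chi^{-4\eta}\gamma^2=1/\chi$. By (B2) and Cauchy–Schwarz, $\mathbb E[(\operatorname{tr}\sigma_j)^2;\tau>j]\ge1-o(1)$. Thus

$$
\mathcal E\ge\frac N\chi\big[(1-o(1))\,b_{\ell-s}-1\big].
$$

Now $s/\ell\to576\,\eta\ln q$, and $b_{\ell-s}\ge\kappa''(\ell-s)$ for large $\chi$. The right side therefore exceeds $\kappa'n/\chi$, a contradiction. ∎

## Appendix C: Derivation of Eq. (10)

Lemma 6 concerns the purity of the left end, while (10) concerns a scalar. To connect them, we build an auxiliary left end from small perturbations of the first few vectors $\phi_i$. The entries of its density matrix are controlled by Fourier coefficients of $W=\|\psi(\phi)\|^2$.

Choose $\kappa'\in(\kappa,\kappa_q)$, and take $\eta$ from Lemma 6. Put $r_1=\lceil4/\eta\rceil$. Choose constants $\mu$ and $r_2$ such that

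$$\kappa'\Pr[r_1\le{\rm Poisson}(\mu)\le r_2]^2>\kappa.$$

All estimates below are uniform in $\psi$. Let $V=\mathbb Eh_\delta(W-1)$. We may assume that $V\le\kappa n/\chi$, since otherwise (10) holds.

**The Gram matrix.** Set $k=\lfloor\sqrt n\rfloor$ and $p=\mu/k$. For $S\subset[k]$, let $p_S=p^{|S|}(1-p)^{k-|S|}$. Define

$$\mathcal S=\{S:r_1\le|S|\le r_2\},\qquad \pi=\sum_{S\in\mathcal S}p_S.$$

Then $\pi^2\kappa'$ converges to a constant larger than $\kappa$.

On each site $i\le k$, draw an independent Haar-random orthonormal pair $(e_i,e_i')$. Let $e_S$ be the product vector with factor $e_i'$ for $i\in S$, and $e_i$ otherwise. Define

$$
v_S=\sqrt{p_S}\;\psi(e_S\otimes\phi_{k+1}\otimes\cdots\otimes\phi_n),\qquad \Gamma=\big(\langle v_S,v_T\rangle\big)_{S,T\in\mathcal S}.
$$

Note that $\mathbb E\|v_S\|^2=p_S$ for every $S\subset[k]$.

**A lower bound on $\Gamma$.** Write the Schmidt decomposition at the left end as $\psi=\sum_a\sqrt{\lambda_a}\,|a\rangle\otimes\psi_a$. For each $a$, the vector

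$$
\tilde\psi_a=\pi^{-1/2}\sum_{S\in\mathcal S}\sqrt{p_S}\,|S\rangle\otimes q^{k/2}\langle e_S|\psi_a\rangle
$$

is a random chain of length $n-k$ and rank $\chi$, with $\mathbb E\|\tilde\psi_a\|^2=1$. Let $\sigma^a$ be its matrix (3), evaluated on $\phi_{k+1}\otimes\cdots\otimes\phi_n$. Then $\Gamma^{\mathsf T}=\pi\sum_a\lambda_a\sigma^a$. All these matrices are positive semidefinite, so

$$\|\Gamma\|_2^2\ge\sum_a\pi^2\lambda_a^2\|\sigma^a\|_2^2.$$

The function $z\mapsto h_\beta(\sqrt z)$ is increasing and concave, and vanishes at zero. Since $\sum_a\pi^2\lambda_a^2\le1$, Jensen's inequality and Lemma 6 give

$$
\mathbb Eh_\beta(\|\Gamma\|_2)\ge\pi^2\kappa'\,\frac{n-k}\chi\operatorname{tr}\rho_\psi^2. \tag{C1}
$$

**Fourier coefficients.** For $S,T\in\mathcal S$, put

$$
\tilde\Gamma_{S,T}=\sum_{U\subset[k]\setminus(S\cup T)}\langle v_{S\cup U},v_{T\cup U}\rangle.
$$

For each fixed $U$, the summand is the Gram matrix of the vectors $1_{\{S\cap U=\emptyset\}}v_{S\cup U}$. The term $U=\emptyset$ is $\Gamma$. Hence $0\le\Gamma\le\tilde\Gamma$, and $\|\Gamma\|_2\le\|\tilde\Gamma\|_2$.

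Let $\zeta_1,\dots,\zeta_k$ be independent uniform cube roots of unity, and write $\zeta^U=\prod_{i\in U}\zeta_i$. For $K\subset[k]$, define

$$
W_K(\zeta)=p^{-|K|}\Big\|\sum_{U\subset[k]\setminus K}\zeta^Uv_{K\cup U}\Big\|^2.
$$

This is $W$ evaluated at $\phi_i=e_i'$ for $i\in K$, and at $\phi_i=\sqrt{1-p}\,e_i+\sqrt p\,\bar\zeta_ie_i'$ for the other $i\le k$. These are again independent Haar vectors. So, for each fixed $K$ and $\zeta$, the variable $W_K(\zeta)$ has the law of $W$.

The functions $\bar\zeta^I\zeta^J$, with $I$ and $J$ disjoint, form an orthonormal basis. Denote the corresponding coefficients by $\widehat W_K(I,J)$. Expanding the square gives

$$
\tilde\Gamma_{S,T}=p^{|K|}\,\widehat W_K(S\setminus K,\,T\setminus K),\qquad K=S\cap T. \tag{C2}
$$

Distinct pairs $(S,T)$ give distinct triples $(K,I,J)$, and always $|I|+|J|\le2r_2$.

**An upper bound on $\Gamma$.** Write $W=1+\Delta'+\Delta''$, where $\Delta'$ is $W-1$ clipped to $[-\delta,\delta]$. Then

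$$
V=\mathbb E\Delta'^2+2\delta\,\mathbb E|\Delta''|. \tag{C3}
$$

Decompose each $W_K$ in the same way. Let $\Pi$ project on the basis functions with $|I|+|J|\le2r_2$. Norms of functions will refer to the average over $\zeta$ alone. Equation (C2), the triangle inequality and Bessel's inequality give $\|\Gamma\|_2\le A_0+A_1+A_2$, where

$$
A_0^2=\sum_{K\in\mathcal S}p^{2|K|},\qquad A_1^2=\sum_Kp^{2|K|}\|\Delta_K'\|_2^2,\qquad A_2=\sum_Kp^{|K|}\|\Pi\Delta_K''\|_2.
$$

Since $kp^2=\mu^2/k$, the first two terms satisfy

$$
A_0^2=O(k^{-r_1})=O(\chi^{-2}),\qquad\mathbb EA_1^2\le(1+p^2)^kV=(1+o(1))V. \tag{C4}
$$

For $A_2$ we use hypercontractivity [16, Ch. 10]. It states that a real function $Q$ of degree at most $j$ in independent uniform three-valued variables satisfies $\|Q\|_s\le(3s)^{j/2}\|Q\|_2$ for $s\ge2$. With $s=40$, duality and Hölder's inequality give

$$
\|\Pi\Delta_K''\|_2\le C\|\Delta_K''\|_{40/39}\le C\|\Delta_K''\|_1^{19/20}\|\Delta_K''\|_2^{1/20}. \tag{C5}
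$$

To bound the last factor, let $y_U$ be any vectors. Then

$$
\mathbb E_\zeta\Big\|\sum_U\zeta^Uy_U\Big\|^4=\sum_{\alpha\in\{0,1,2\}^k}\Big\|\sum_{1_U+1_{U'}=\alpha}y_U\otimes y_{U'}\Big\|^2\le\Big(\sum_U2^{|U|}\|y_U\|^2\Big)^2,
$$

because each inner sum has at most $2^{|U|+|U'|}$ terms. With $y_U=p^{-|K|/2}v_{K\cup U}$ for $U\cap K=\emptyset$, this gives $\mathbb E\|W_K\|_2\le(1+p)^k\le e^\mu$. Since $|\Delta_K''|\le1+W_K$, we have $\mathbb E\|\Delta_K''\|_2\le1+e^\mu$.

By (C3), $\mathbb E|\Delta''|\le V/(2\delta)=O(\chi^{-9/10})$. Take expectations in (C5), apply Hölder's inequality again, and use $\sum_Kp^{|K|}\le e^\mu$. The result is

$$
\beta\,\mathbb EA_2=O\big(\chi^{-\frac14-\frac9{10}\cdot\frac{19}{20}}\big)=o(1/\chi). \tag{C6}
$$

Finally, $h_\beta(a+a')\le a^2+2\beta a'$ for $a,a'\ge0$. As $V=o(1)$, Eqs. (C4) and (C6) imply

$$
\mathbb Eh_\beta(\|\Gamma\|_2)\le\mathbb E(A_0+A_1)^2+2\beta\,\mathbb EA_2\le(1+o(1))V+o(1/\chi).
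$$

Comparison with (C1) proves (10). ∎

## Appendix D: Brownian motion and the distributions $g_x$

We prove Lemma 4. By Itô's formula, $M_x=B_x^\dagger B_x$ is a positive definite martingale with

$$
{\rm d}M_{ab}\,{\rm d}M_{ce}=M_{ae}M_{cb}\,{\rm d}x. \tag{D1}
$$

Let $T=\operatorname{tr}\rho M$ and $Q=\operatorname{tr}(\rho M)^2$, so that $0\le Q\le T^2$. Equation (D1) shows that $T^2$ has drift $Q$, and that $Q$ has drift $T^2$. This gives the second moment in (12), and also $\mathbb E(T^2-Q)\le e^{-x}$.

Since $T^{-3/2}Q\ge\sqrt T-(T^2-Q)^{1/4}$, we have

$$
\frac{\rm d}{{\rm d}x}\mathbb E\sqrt T=-\frac18\mathbb E[T^{-3/2}Q]\le-\frac18\mathbb E\sqrt T+\frac18e^{-x/4}.
$$

Integration gives $\mathbb E\sqrt{T_x}\le2e^{-x/8}$.

If $\rho$ has rank one, then $Q=T^2$, so $T$ is a geometric Brownian motion and $T_x$ has the law of $g_x^{\rm obc}$. In general, $T_x$ is a convex combination of such variables. Minkowski's inequality gives the third-moment estimate. It also bounds all moments of $T_x$ uniformly in $d$.

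The coefficients in (D1) are smooth and nondegenerate on the positive definite matrices, so they determine the law of $M$. A principal submatrix obeys the same equations. Consequently $g_x^{(d+1)}$ is the average of $d+1$ variables, each with the law of $g_x^{(d)}$. Jensen's inequality gives the monotonicity in convex order. In particular, $\mathbb E(s-g_x^{(d)})_+$ converges for every $s$. Together with the moment bounds, this proves convergence in law and convergence of the moments.

Finally, Ipsen and Schomerus [17, Eqs. (37)–(39)] show that the logarithms of the eigenvalues of $M_x$ are distributed as the eigenvalues of a GUE matrix with an equally spaced external source. In the normalisation (11), this matrix is $\sqrt xH+x\Lambda$. This identifies the limit with (2). ∎

## Appendix E: The Porter–Thomas factor

We prove Lemma 5. We use the following case of Klartag's decomposition [14, Theorem 3.3]. Let $Q:\mathbb C^m\to\mathbb C$ be holomorphic, with $Q(0)=0$ and with $0$ a regular value. Then the standard complex Gaussian measure on $\mathbb C^m$ is a mixture of laws of $a+\omega c$. Here $a,c\in\mathbb C^m$, $Q(a)=0$, and $\omega$ is a standard complex Gaussian scalar.

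Let $z$ be a standard complex Gaussian vector, with $\mathbb E|z_i|^2=1$. We claim that every holomorphic polynomial $Q$ with $Q(0)=0$ satisfies

$$
\mathbb EF(|Q(z)|^2)\ge\mathbb EF\big(w_0\,\mathbb E|Q(z)|^2\big) \tag{E1}
$$

for convex Lipschitz $F$. A nonconstant polynomial is an open map with finitely many critical values. Approximating $Q$ by $Q(\cdot+z_0)-Q(z_0)$, with suitable $z_0\to0$, we may therefore assume that $0$ is a regular value.

On one component of the mixture, $Q(a+\omega c)=\sum_{j\ge1}c_j\omega^j$. Put $w_0=|\omega|^2$. The average of $|Q|^2$ over the phase of $\omega$ is $\varphi(w_0)$, where $\varphi(y)=\sum_{j\ge1}|c_j|^2y^j$. Let $\alpha=\mathbb E\varphi(w_0)$.

The ratio $\varphi(y)/y$ is nondecreasing. So $\varphi(y)-\alpha y$ has mean zero and changes sign at most once, from negative to positive. The right derivative $F'$ is nondecreasing, and therefore

$$
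\mathbb EF(\varphi(w_0))-\mathbb EF(\alpha w_0)\ge\mathbb E\big[F'(\alpha w_0)\,(\varphi(w_0)-\alpha w_0)\big]\ge0.
$$

Jensen's inequality, applied first to the phase and then to the mixture, proves (E1).

Now draw independent Haar-random orthonormal pairs $(e_i,e_i')$, independently of $z$. With $\epsilon=m^{-1/3}$, set

$$
\phi_i=\frac{e_i+\epsilon\bar z_ie_i'}{\sqrt{1+\epsilon^2|z_i|^2}},\qquad \mathcal N(z)=\prod_{i=1}^m\frac{1+\epsilon^2|z_i|^2}{1+\epsilon^2}.
$$

Given $z$, the $\phi_i$ are independent Haar vectors, so $\mathbb E[w_\Psi|z]=1$. Given the pairs, $\mathcal N(z)\,w_\Psi=|P(z)|^2$ for a holomorphic polynomial $P$. We have $\mathbb E|P|^2=1$, and

$$
\mathbb E\big|w_\Psi-|P|^2\big|=\mathbb E|1-\mathcal N|\le(e^{m\epsilon^4}-1)^{1/2},\qquad \mathbb E|P(0)|^2=(1+\epsilon^2)^{-m}.
$$

With $Q=P-P(0)$, it follows that $\mathbb E\big|w_\Psi-|Q|^2\big|=O(m^{-1/6})$. In particular, $\mathbb E|Q|^2=1+O(m^{-1/6})$. Applying (E1) conditionally on the pairs, and then Jensen's inequality to the average over the pairs, proves the lemma. ∎
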